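\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A Short Proof of Ancestral Identifiability in\\ Heavy Tailed Homogeneous Structural Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Routh and Bai that causal tail coefficients determine the causal relation between any two variables of a heavy-tailed homogeneous structural causal model. We hold every noise variable fixed except the largest, which leaves a limit in one variable, and then apply bounded convergence. This gives both the existence of the coefficients and their exact values, and uses nothing about regular variation beyond its definition. The argument also shows that the monotonicity assumption of the original theorem can be dropped.
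\end{abstract}

\section{Introduction}

In a system driven by heavy-tailed noise, the largest observations can reveal the direction of causation. An extreme value of a cause is passed on to its effects, whereas an effect can be extreme because of its own noise. The Causal Tail Coefficient (CTC) of \citet{gnecco2021} measures this asymmetry by the limiting mean rank of one variable given that another is large.

For linear structural causal models (SCMs), \citet{gnecco2021} computed the CTC and showed that it distinguishes causation, confounding and the absence of a causal link. Later work treats linear models with unequal tail indices \citep{leimenstoll2026} and develops inference for linear and max-linear models \citep{bucher2026}. \citet[Theorem 7]{routhbai2026} extended the classification to \emph{Heavy-Tailed Homogeneous Structural Causal Models} (HT-HSCMs), and theirs is the only earlier proof for this class that we know of. It quotes the vague convergence of the rescaled noise vector to a measure on the coordinate axes \citep{kulik2020}, checks that a boundary is null for that measure, replaces the exceedance event by a max-linear one, and expands twice by inclusion--exclusion. The replacement relies on a monotonicity condition passing from the structural functions to their compositions. \citet[Remark 3]{routh2026} observes that it need not do so, and adopts a stronger condition.

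In this paper, we prove the theorem of Routh and Bai without any of these steps and without any monotonicity. We split according to which ancestral noise variable is the largest, and condition on all the others. The pieces are disjoint, so there are no overlaps to estimate. On each piece, homogeneity makes the model asymptotically linear in the one remaining variable, and the fact that this variable is the largest supplies the bound needed to remove the conditioning. This way of splitting and conditioning is borrowed from \citet{asmussen2006}, who used it to simulate tail probabilities of i.i.d.\ sums. Our contribution is to show that it yields the CTC of a homogeneous model directly.

The whole proof consists of the deterministic facts \eqref{eq:support}--\eqref{eq:slope}, the computation in the Supplementary Material at the end of the paper, and the case check following Theorem~\ref{Thm:CTC}.

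\section{Preliminaries}

We first fix the notation for graphs and for heavy tails. Throughout, $\R_+=[0,\infty)$.

\subsection{Graph notions}

Let $\mathcal D$ be a directed acyclic graph (DAG) on $V=\{1,\dots,d\}$. We write $pa(i)$ for the parents of $i$ and $an(i)$ for the nodes with a directed path of positive length to $i$, and we put $An(i)=an(i)\cup\{i\}$. Thus $An(i)=\{i\}\cup\bigcup_{k\in pa(i)}An(k)$, and $An(j)\subseteq An(i)$ if and only if $j\in An(i)$. We say that $X_j$ \emph{causes} $X_i$ if $j\in an(i)$.

\subsection{Regularly varying random variables}

A nonnegative random variable $\eps$ is \emph{regularly varying} with index $\alpha>0$ if its tail $T(x)=\PP(\eps>x)$ is positive and
\begin{equation}\label{eq:RV}
\lim_{x\to\infty}\frac{T(x/a)}{T(x)}=a^{\alpha}\qquad\text{for every }a>0.
\end{equation}
This is the same as requiring $T(x)\sim\ell(x)x^{-\alpha}$ with $\ell$ slowly varying.

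\section{Heavy Tailed Homogeneous Structural Causal Models}

\subsection{Definitions}

\begin{definition}\label{Def:model}
An HT-HSCM on $\mathcal D$ is a system
\[
X_i=f_i(\boldsymbol X_{pa(i)},\eps_i),\qquad i\in V,
\]
with the following properties.
\begin{itemize}
\item The noise variables $\eps_1,\dots,\eps_d$ are nonnegative and i.i.d., with a tail $T$ satisfying \eqref{eq:RV}.
\item Each $f_i:\R_+^{|pa(i)|+1}\to\R_+$ is continuous, vanishes exactly at the origin, and is $1$-homogeneous, that is, $f_i(cx)=cf_i(x)$ for $c>0$.
\item The distribution function $G_i$ of each $X_i$ is continuous.
\end{itemize}
\end{definition}

\begin{remark}
\citet{routhbai2026} also assume \emph{coordinate deletion monotonicity}: replacing some arguments of $f_i$ by zero never increases its value. We omit this assumption, so Definition~\ref{Def:model} includes all of their models.
\end{remark}

For $z\in\R_+^d$, define recursively $F_i(z)=f_i\bigl((F_k(z))_{k\in pa(i)},z_i\bigr)$, so that $X_i=F_i(\eps_1,\dots,\eps_d)$. By induction along the DAG, $F_i$ is continuous, is $1$-homogeneous, and depends only on the coordinates in $An(i)$. The same induction shows that $F_i$ vanishes exactly when all these coordinates vanish, because $F_i(z)=0$ means that $z_i=0$ and that $F_k(z)=0$ for every parent $k$.

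\begin{definition}[\citealp{routhbai2026}]\label{Def:AIR}
Let $\mathbf e_h$ be the $h$th unit vector of $\R^d$. The Ancestral Impulse-Responses (AIRs) and their standardized versions are
\[
F_{hi}=F_i(\mathbf e_h),\qquad
\widetilde F_{hi}=\frac{F_{hi}}{\bigl(\sum_{k\in An(i)}F_{ki}^\alpha\bigr)^{1/\alpha}},\qquad h,i\in V.
\]
\end{definition}

Let $C\in(0,\infty)$ be the largest value of $F_1,\dots,F_d$ on $[0,1]^d$. The properties just listed give
\begin{align}
&F_{hi}>0\iff h\in An(i),\label{eq:support}\\
&F_i(z)\le C\max_{k\in An(i)}z_k,\label{eq:bound}\\
&F_i(z)/z_h=F_i(z/z_h)\to F_{hi}\quad\text{as $z_h\to\infty$ with the other coordinates fixed.}\label{eq:slope}
\end{align}
For \eqref{eq:bound}, set the coordinates outside $An(i)$ to zero and rescale into the unit cube. For \eqref{eq:slope}, note that $z/z_h\to\mathbf e_h$.

\subsection{Examples}

The following examples, all with Pareto noise, show the scope of Definition~\ref{Def:model}. They are not used in the proofs.

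\begin{enumerate}
\item \textbf{Linear, max-linear and $\ell_p$ models.} Take $X_i=\|((c_{hi}X_h)_{h\in pa(i)},\eps_i)\|_p$ with $c_{hi}>0$ and $0<p\le\infty$. The model is linear for $p=1$ and max-linear for $p=\infty$.

\item \textbf{Monotonicity lost under composition.} Let $X_1=\eps_1$, $X_2=X_1+\eps_2$ and
\[
X_3=X_1+X_2+\eps_3+2\bigl(X_1-|X_1-X_2|\bigr)_+ .
\]
The last term is nonnegative and vanishes when either parent is replaced by zero, so coordinate deletion monotonicity holds at every node. Substitution gives $X_3=2\eps_1+\eps_2+\eps_3+2(\eps_1-\eps_2)_+$ and $F_{13}=4$. On the event $\{\eps_1>\eps_2>\eps_3\}$, which has probability $1/6$,
\[
X_3=4\eps_1-\eps_2+\eps_3<F_{13}\eps_1 .
\]
Hence the inequality $X_i\ge F_{hi}\eps_h$, which is used in the proof of \citet{routhbai2026}, can fail under their assumptions. Our proof shows that their theorem nevertheless holds as stated.

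\item \textbf{A non-monotone mechanism.} Let $X_1=\eps_1$ and $X_2=(X_1^2-X_1\eps_2+\eps_2^2)^{1/2}$. This model satisfies Definition~\ref{Def:model}. It lies outside the original class, since $f_2(2,1)=\sqrt3<2=f_2(2,0)$.
\end{enumerate}

\section{Causal tail coefficient}

\begin{definition}\label{Def:CTC}
For $i,j\in V$, the standardized CTC is
\[
\Gamma^*_{ji}=\lim_{x\to\infty}\E\bigl[2G_i(X_i)-1\mid X_j>x\bigr].
\]
We write $\boldsymbol\Gamma^*$ for the matrix of these coefficients.
\end{definition}

The next two statements are Lemma 6 and Theorem 7 of \citet{routhbai2026}, for the larger class of Definition~\ref{Def:model}.

\begin{lemma}\label{Lem:CTC}
In every HT-HSCM and for all $i,j\in V$, the limit $\Gamma^*_{ji}$ exists and
\[
\Gamma^*_{ji}=\sum_{h\in An(i)\cap An(j)}\widetilde F_{hj}^{\alpha}.
\]
\end{lemma}

The proof is given in full in the \textit{Supplementary Material} below.

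\begin{theorem}\label{Thm:CTC}
Let $X_1$ and $X_2$ be two variables of an HT-HSCM. Exactly one of the following cases holds, and the pair $(\Gamma^*_{12},\Gamma^*_{21})$ determines which one, according to Table~\ref{tab:cases}:
\begin{enumerate}
\item[(a)] $X_1$ causes $X_2$;
\item[(b)] $X_2$ causes $X_1$;
\item[(c)] the two variables have no causal link, meaning that $An(1)\cap An(2)=\emptyset$;
\item[(d)] neither causes the other, and some $X_k$ with $k\notin\{1,2\}$ causes both.
\end{enumerate}
\end{theorem}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{The case determined by the two coefficients. A dash marks a combination that cannot occur.}
\label{tab:cases}
\begin{tabular}{lccc}
\hline
 & $\Gamma^*_{21}=1$ & $0<\Gamma^*_{21}<1$ & $\Gamma^*_{21}=0$\\
\hline
$\Gamma^*_{12}=1$ & --- & (a) & ---\\
$0<\Gamma^*_{12}<1$ & (b) & (d) & ---\\
$\Gamma^*_{12}=0$ & --- & --- & (c)\\
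\hline
\end{tabular}
\end{table}

\begin{proof}
We read the table off the formula, as is done for linear models in \citet[Theorem 1]{gnecco2021}. By \eqref{eq:support} and Definition~\ref{Def:AIR}, the numbers $\widetilde F_{hj}^\alpha$, $h\in An(j)$, are positive and sum to one. Lemma~\ref{Lem:CTC} therefore gives $\Gamma^*_{ji}\in[0,1]$ and
\begin{equation}\label{eq:ends}
\Gamma^*_{ji}=1\iff An(j)\subseteq An(i)\iff j\in An(i),
\qquad
\Gamma^*_{ji}=0\iff An(i)\cap An(j)=\emptyset .
\end{equation}
So both coefficients are zero in case (c), and both are positive otherwise. Also, $\Gamma^*_{12}=1$ is equivalent to (a), $\Gamma^*_{21}=1$ is equivalent to (b), and acyclicity prevents these from holding together. Both coefficients thus lie in $(0,1)$ exactly when (a), (b) and (c) all fail. This means that $An(1)\cap An(2)$ is nonempty and contains neither $1$ nor $2$, which is (d).
\end{proof}

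\begin{remark}
The proof of Lemma~\ref{Lem:CTC} also interprets the formula. The weight $\widetilde F_{hj}^\alpha$ is the limiting probability, given $X_j>x$, that $\eps_h$ is the largest of the noise variables feeding into $X_j$. Hence $\Gamma^*_{ji}$ is the limiting probability that this largest variable also feeds into $X_i$. A corresponding mixture over ancestors appears in \citet{bucher2026} for linear and max-linear models.
\end{remark}

\section{Identifiability of AIRs from the causal tail coefficients}

For completeness, we deduce the recursion of \citet[Proposition 10]{routhbai2026}, which they relate to an algorithm of \citet{gissibl2018}. It too holds without monotonicity.

\begin{proposition}\label{Pro:AIR}
In every HT-HSCM, the matrix $\boldsymbol\Gamma^*$ determines the sets $an(j)$ and the numbers $\widetilde F_{ji}^\alpha$. Namely, $an(j)=\{k\ne j:\Gamma^*_{kj}=1\}$, we have $\widetilde F_{ji}=0$ for $j\notin An(i)$, and
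\begin{equation}\label{eq:rec}
\widetilde F_{ji}^\alpha=\Gamma^*_{ij}-\sum_{k\in an(j)}\widetilde F_{ki}^\alpha\qquad\text{for }j\in An(i).
\end{equation}
\end{proposition}

\begin{proof}
The first two identities follow from \eqref{eq:ends} and \eqref{eq:support}. If $j\in An(i)$, then $An(i)\cap An(j)=an(j)\cup\{j\}$, so \eqref{eq:rec} is Lemma~\ref{Lem:CTC} rearranged. Since $|an(k)|<|an(j)|$ for $k\in an(j)$, these equations can be solved in increasing order of $|an(j)|$.
\end{proof}

The original recursion is printed without the exponent $\alpha$. The exponent is needed, and recovering $\widetilde F$ itself requires knowing $\alpha$. For instance, if $X_1=\eps_1$ and $X_2=X_1+\eps_2$, then $(\Gamma^*_{12},\Gamma^*_{21})=(1,1/2)$ for every $\alpha$, while $\widetilde F_{12}=2^{-1/\alpha}$.

\section{Conclusion}

We derived the CTC formula and the causal classification for HT-HSCMs from a limit in one variable and bounded convergence. The proof needs no multivariate regular variation, no estimate of the probability that two noise variables are large together, and no monotonicity. Homogeneity enters only through the growth bound \eqref{eq:bound} and the slopes \eqref{eq:slope}. The same method may therefore be useful for mechanisms that are only asymptotically homogeneous, and for the two-sided models suggested by \citet{routhbai2026}.

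\newpage

\section*{Supplementary Material}

Here we prove Lemma~\ref{Lem:CTC}. The only preparation is a statement about a single random variable.

\begin{lemma}\label{Lem:one}
Let $\eps\ge0$ have a tail $T$ satisfying \eqref{eq:RV}. Let $\varphi:\R_+\to\R_+$ be continuous and let $\psi:\R_+\to\R$ be bounded and measurable. If $\varphi(y)/y\to a\in(0,\infty)$ and $\psi(y)\to b$ as $y\to\infty$, then
\[
\lim_{x\to\infty}\frac{\E\bigl[\psi(\eps)\ind{\varphi(\eps)>x}\bigr]}{T(x)}=a^\alpha b .
\]
\end{lemma}

\begin{proof}
Let $0<a_-<a<a_+$. Since $a_-y\le\varphi(y)\le a_+y$ for large $y$, and $\varphi$ is bounded on bounded sets, we have for all large $x$
\[
\{\eps>x/a_-\}\subseteq\{\varphi(\eps)>x\}\subseteq\{\eps>x/a_+\}.
\]
Applying \eqref{eq:RV} and then letting $a_\pm\to a$ gives $\PP(\varphi(\eps)>x)/T(x)\to a^\alpha$. On the event $\{\varphi(\eps)>x\}$, the second inclusion gives $|\psi(\eps)-b|\le\sup_{y>x/a_+}|\psi(y)-b|$, and this bound tends to zero.
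\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:CTC}]
Let $g$ be either the constant $1$ or the function $2G_i-1$. In both cases $|g|\le1$ and $g(y)\to1$ as $y\to\infty$. Let $H$ be the index $k\in An(j)$ for which $\eps_k$ is largest, with ties going to the smallest index. For $h\in An(j)$, put
\[
R_h(x)=\frac{\E\bigl[g(X_i)\ind{H=h}\ind{X_j>x}\bigm|(\eps_k)_{k\ne h}\bigr]}{T(x)} .
\]
By independence, the numerator is an integral over $\eps_h$ alone, with the other noise variables held fixed.

Fix their values, and regard $\varphi=X_j$ and $\psi=g(X_i)\ind{H=h}$ as functions of $y=\eps_h$. As $y\to\infty$, we have $H=h$ eventually, and $X_j/y\to F_{hj}>0$ by \eqref{eq:support} and \eqref{eq:slope}. For the same reason $X_i\to\infty$ if $h\in An(i)$. If $h\notin An(i)$, then $X_i$ does not depend on $y$. Lemma~\ref{Lem:one} therefore gives
\[
\lim_{x\to\infty}R_h(x)=
\begin{cases}
F_{hj}^\alpha, & h\in An(i),\\[2pt]
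F_{hj}^\alpha\,g(X_i), & h\notin An(i).
\end{cases}
\]

By \eqref{eq:bound}, the conditions $H=h$ and $X_j>x$ force $\eps_h>x/C$. Hence $|R_h(x)|\le T(x/C)/T(x)$, a nonrandom bound that converges to $C^\alpha$. Taking expectations by bounded convergence and summing over $h\in An(j)$, we obtain
\[
\lim_{x\to\infty}\frac{\E\bigl[g(X_i)\ind{X_j>x}\bigr]}{T(x)}
=\sum_{h\in An(j)\cap An(i)}F_{hj}^\alpha\;+\;\E[g(X_i)]\sum_{h\in An(j)\setminus An(i)}F_{hj}^\alpha .
\]

For $g=1$, this says that $\PP(X_j>x)/T(x)\to\sum_{h\in An(j)}F_{hj}^\alpha>0$. For $g=2G_i-1$, the last term vanishes, because continuity of $G_i$ makes $G_i(X_i)$ uniform on $[0,1]$. Dividing the second limit by the first shows that $\Gamma^*_{ji}$ exists and that
\[
\Gamma^*_{ji}=\frac{\sum_{h\in An(i)\cap An(j)}F_{hj}^\alpha}{\sum_{h\in An(j)}F_{hj}^\alpha}
=\sum_{h\in An(i)\cap An(j)}\widetilde F_{hj}^\alpha .\qedhere
\]
\end{proof}

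\end{document}
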